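```latex
\documentclass[11pt]{article}
\usepackage[round]{natbib}
\usepackage[T1]{fontenc}
\usepackage{fullpage,times}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Dcal}{\mathcal{D}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\Ltwo}[1]{\|#1\|_{L^2}}
\newcommand{\inner}[1]{\langle#1\rangle}
\newcommand{\err}{\mathrm{err}}
\newcommand{\hw}{\hat w}
\newcommand{\tw}{\tilde w}

\title{The Limits of One-Shot Aggregation of Local Minimizers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Each of $m$ machines minimizes a smooth, strongly convex loss on $n$ examples,
and the minimizers are combined by an arbitrary rule. We determine how much
such a rule can gain over a single machine. If it sees only the minimizers, it
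can gain a factor $\min\{m,n\}$ in one dimension, but only a constant in two:
we construct two problems with condition number $2$ and well-separated optima
whose local minimizers have \emph{exactly} the same distribution. If the rule
also knows the curvature of the losses, as distillation on unlabeled data does,
we give upper and lower bounds that match up to logarithmic factors in the
dimension $d$. The gain is $\min\{m,1+n/\kappa^2\}$ in high dimension, and it
disappears when the condition number $\kappa$ reaches about
$n/\sqrt{\min\{d,n\}}$.
\end{abstract}

\section{Introduction}

Suppose that $m$ machines wish to find the minimizer $w^*\in\R^d$ of
\begin{equation}
F(w)=\E_{z\sim\Dcal}[f(w,z)].
\end{equation}
Machine $i$ draws $n$ independent examples from $\Dcal$ and computes
\begin{equation}
\hw_i=\arg\min_w\phi_i(w),\qquad \phi_i(w)=\frac1n\sum_{j=1}^n f(w,z_i^j).
\end{equation}
An \emph{aggregation rule} then turns $\hw_1,\dots,\hw_m$ into a single
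estimate $\tw$. We assume that every $f(\cdot,z)$ is $\lambda$-strongly convex
and $L$-smooth, and that $\E\norm{\nabla f(w^*,z)}^2\le G^2$. We call this a
$(\lambda,L,G)$-problem, write $\kappa=L/\lambda$, and measure an estimate by
its relative error
\begin{equation}
\err(\tw)=\frac{\lambda^2n}{G^2}\,\E\norm{\tw-w^*}^2 .
\end{equation}
One machine alone guarantees $\err\le1$, and pooling all the data guarantees
$\err\le1/m$. We ask where the best aggregation rule lies between these two.

\paragraph{Plain Averaging} The mean of the $\hw_i$ was analyzed by
\citet{ZDW13} and \citet{RN16}. It matches the pooled rate when $n$ is large
compared with $m$, $1/\lambda$ and a bound on third derivatives.
\citet[Theorem 1]{SSZ14} showed that the dependence on $\lambda$ is real: for
$\lambda\lesssim1/\sqrt n$, which covers the usual choices of regularization,
there is a one-dimensional problem on which the mean has $\err=\Omega(1)$. They
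suggested that no cleverer way of averaging would help, and this motivated
their multi-round method DANE. Their argument covers the mean and one bias
correction.

\paragraph{Nonlinear Rules} \citet{Min19} bounded the error of median-type
rules through normal approximation. \citet{TJS26} study weighted averages that
include an estimate computed by the server. The work closest to ours is that of
\citet{LI14}, who consider arbitrary combinations of local maximum likelihood
estimates and show that a Kullback--Leibler average is the best one. Their
result is a second-order expansion for a fixed parametric model as
$n\to\infty$. In that limit plain averaging is already optimal to first order,
so the failure found by \citet{SSZ14} does not arise.

\paragraph{Communication Lower Bounds} Other lower bounds allow arbitrary
messages but limit their length. \citet{AS15} treat one round of communication
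with adversarially chosen quadratics. For i.i.d.\ data and $B$-bit messages,
\citet{SSG21} obtain the rate $\err\approx(mB)^{-2/d}+1/m$, up to logarithms
and factors depending on $d$. This tends to zero as $m$ grows, and in the plane
it is the pooled rate. Neither result limits a rule that receives the exact
minimizers, and neither gives the rule information about curvature.

\paragraph{Our Results} We treat two kinds of rules. An \emph{oblivious} rule
knows $f,n,\lambda,L,G$, but learns about $\Dcal$ only through the $\hw_i$. In
one dimension, the suggestion of \citet{SSZ14} turns out to be too pessimistic:
under a third-moment condition the median achieves $\err=O(1/m+1/n)$, and this
is optimal. In every dimension $d\ge2$ the suggestion is correct. Every
oblivious rule has worst-case $\err=\Omega(1)$, for any $\lambda$, any number
of machines, and $\kappa=2$ (Section~\ref{sec:obl}).

A \emph{curvature-aware} rule also knows the distribution of $f(\cdot,z)$ up to
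its linear part. In logistic regression, for example, this amounts to unlimited
unlabeled data. Define
\begin{equation}\label{eq:rho}
\rho(D)=\min\left\{1,\ \frac{\kappa D}{n},\
\Big(\frac{\kappa^2D}{n^2}\Big)^{1/3},\ \frac{\kappa^2}{n}\right\}.
\end{equation}
Our main result (Sections~\ref{sec:breg} and \ref{sec:aware}) is that for
$\kappa\ge2$, $n\ge C$ and $d\ge C\log^2(nm)$,
\begin{equation}\label{eq:main}
c\left(\frac1m+\rho\Big(\frac{d}{\log(nm)}\Big)\right)
\ \le\ \inf_{\substack{\text{curvature-aware}\\ \text{rules}}}\
\sup_{\text{problems}}\ \err
\ \le\ C\left(\frac1m+\rho(d\log n)\right).
\end{equation}
Once $d\ge n\log(nm)$, both sides are of order $1/m+\min\{1,\kappa^2/n\}$.
Thus in high dimension, $\lambda\approx L/\sqrt n$ is exactly the point at
which every such rule stops improving on one machine.

\paragraph{Notation and Definitions} Norms are Euclidean, and
$\Ltwo{X}=(\E\norm X^2)^{1/2}$. A function is $L$-smooth if its gradient is
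$L$-Lipschitz; bounds on Hessians are understood almost everywhere. We write
$D_h(w';w)=h(w')-h(w)-\inner{\nabla h(w),w'-w}$. The letters $c,C$ denote
positive universal constants, which may change between occurrences. Rules may
be randomized.

\section{Aggregation Using Only the Local Minimizers}\label{sec:obl}

In this section we strengthen the moment assumption to
\begin{equation}\label{eq:third}
\E\norm{\nabla f(w^*,z)}^3\le G\,\E\norm{\nabla f(w^*,z)}^2 .
\end{equation}
This implies the second-moment bound. It holds for gradients bounded by $G$,
and for Gaussian gradients of total variance at most $cG^2$.

\begin{theorem}\label{thm:plane}
For all $d\ge2$, $n\ge1$ and $\lambda,G>0$, there are a loss $f$ and
distributions $\Dcal_+,\Dcal_-$ such that:
\begin{itemize}
\item Both give $(\lambda,2\lambda,G)$-problems satisfying \eqref{eq:third},
and their optima are at least $cG/(\lambda\sqrt n)$ apart.
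\item The local minimizer $\hw_i$ has the same distribution under $\Dcal_+$ and
$\Dcal_-$.
\end{itemize}
Hence, for every $m$, every oblivious rule has $\err\ge c$ under one of them.
\end{theorem}

The proof is in Appendix~\ref{app:plane}. To see the idea, take
$f=\psi(w)-\inner{y,w}$ with $y$ a centered Gaussian. Then
$\nabla\psi(\hw_i)$ is Gaussian, so $\nabla\psi$ is the optimal transport map
from the law of $\hw_i$ to a Gaussian, and $w^*$ is the point that it sends to
the origin. This point is a transport median in the sense of \citet{CGHH17}. In
the plane it depends on the covariance of the Gaussian, which the rule does not
know. We fix the law of $\hw_i$ first, and explain it by two different
covariances.

On the line, the transport median is the ordinary median whatever the variance,
and the picture changes.

\begin{theorem}\label{thm:line}
Let $d=1$ and assume \eqref{eq:third}. The median of $\hw_1,\dots,\hw_m$ has
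$\err\le C(1/m+1/n)$, even without smoothness. If $\kappa\ge2$ and $n\ge C$,
every oblivious rule has worst-case $\err\ge c(1/m+1/n)$.
\end{theorem}

The proof is in Appendix~\ref{app:line}; its upper half adapts the
Berry--Esseen argument of \citet{Min19}. In particular, the example of
\citet{SSZ14} is solved by taking a median, and two dimensions are needed to
defeat all rules.

\section{Bregman Averaging}\label{sec:breg}

The two problems of Theorem~\ref{thm:plane} have different curvature, so it is
natural to give the rule this information. Write $z=(x,y)$ and
\begin{equation}\label{eq:split}
f(w,z)=\psi(w,x)-\inner{y,w},\qquad \Psi(w)=\E_x[\psi(w,x)].
\end{equation}
Any loss can be put in this form, with $y=-\nabla f(0,z)$. We refer to $x$ as
the features and $y$ as the label. A rule is \emph{curvature-aware} if it may
depend on the distribution of $x$, in addition to everything available to an
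oblivious rule. Figure~\ref{fig:alg} describes the basic rule of this kind.

\begin{figure}[h]
\centering
\fbox{\begin{minipage}{0.88\linewidth}
\begin{center}\textbf{\texttt{Procedure Bregman Averaging}}\end{center}
\textbf{Parameter}: a strongly convex potential $h$\\
\textbf{Input}: local minimizers $\hw_1,\dots,\hw_m$\\
\textbf{Output}: $\tw=\arg\min_w\sum_iD_h(w;\hw_i)$, equivalently
$\nabla h(\tw)=\frac1m\sum_i\nabla h(\hw_i)$
\end{minipage}}
\caption{Averaging in the geometry of a potential $h$.}\label{fig:alg}
\end{figure}

The procedure itself is not new. For exponential families it is the
Kullback--Leibler average of \citet{LI14}. For regularized logistic regression
with $h=\Psi$, it fits a model to the averaged predictions of the local models,
with the regularizer centered at their mean. This is a form of distillation
\citep{HVD15}. We show that it has a dimension-free guarantee.

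\begin{theorem}\label{thm:breg}
Let $n\ge2$ and $\kappa\le n$. Let $h$ be either $\Psi$ or the average of
$\psi(\cdot,x)$ over $n$ fresh draws of $x$. On every $(\lambda,L,G)$-problem,
Bregman averaging satisfies
\[
\err(\tw)\le\left(\frac1{\sqrt m}+\frac{11\kappa}{\sqrt n}\right)^2 .
\]
\end{theorem}

The proof is in Appendix~\ref{app:breg}. Although $\hw_i$ can be badly biased,
$\nabla F(\hw_i)$ is close to the centered vector $-\nabla\phi_i(w^*)$, and the
procedure averages these gradients. Compared with the bound of \citet{ZDW13}
for the mean, the third-derivative term and the factor $\log d$ are gone. Linear
terms in $h$ have no effect, so the local objective of one additional machine
can serve as $h$.

\section{Optimal Curvature-Aware Aggregation}\label{sec:aware}

We now prove \eqref{eq:main}. Section~\ref{sec:low} gives the lower bound and
Section~\ref{sec:up} the matching upper bound. Section~\ref{sec:reg} applies
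them when $\lambda$ shrinks with the sample size.

\subsection{A Lower Bound for All Rules}\label{sec:low}

\begin{theorem}\label{thm:low}
Let $\kappa\ge2$, $n\ge C$ and $d\ge C\log^2(nm)$. For every curvature-aware
rule, there is a $(\lambda,L,G)$-problem in $\R^d$ on which
\[
\err\ge c\left(\frac1m+\rho\Big(\frac{d}{\log(nm)}\Big)\right).
\]
\end{theorem}

The proof is in Appendix~\ref{app:low}. Like the examples of \citet{SSSS09} and
\citet{Fel16}, the construction exploits overfitting. Write $w=(w_0,u)$. A
fraction $p$ of the examples carry a random direction $\sigma$, which appears
in the features and, with an unknown sign, in the label. Each local minimizer
tilts towards its own labels. The curvature converts this tilt into a force on
$w_0$, whose direction is the unknown sign. We put an equal and opposite force
into the labels, so that with high probability all the local minimizers lie
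exactly on the hyperplane $w_0=0$. At the population optimum there is no
overfitting, and the force in the labels moves $w^*$ off the hyperplane.

With $D\approx d/\log(nm)$, three requirements limit the resulting error.
Smoothness allows $p\kappa^2/n$, convexity allows $\kappa D/n$, and keeping the
curvature low near $w^*$ allows $\sqrt{D/(np)}$. Balancing the first against
the third gives the cube root in \eqref{eq:rho}.

\subsection{A Matching Upper Bound}\label{sec:up}

These limits might look like artifacts of the construction. The next theorem
shows that they are not. Split the machines into eleven equal groups, ignoring
any remainder, and compute the Bregman average of each group with $h=\Psi$.
Return the one of these eleven points that is the center of the smallest ball
containing six of them, a standard selection step \citep[see][]{HS16}. If
$m<11$ or $\rho(d\log n)>1/100$, return $\hw_1$ instead.

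\begin{theorem}\label{thm:up}
For all $n\ge2$ and all $m,d,\kappa$, this rule satisfies
$\err\le C\left(1/m+\rho(d\log n)\right)$ on every $(\lambda,L,G)$-problem.
\end{theorem}

The proof is in Appendix~\ref{app:up}. It compares gradients at $\hw_i$ on
training examples and on fresh examples. Moderate values are controlled because
$\hw_i$ carries only about $d\log n$ bits of relevant information. Large values
are rare by convexity, and are controlled by the stability of $\hw_i$. The
cutoff between the two plays the role of $p$ above.

\subsection{Consequences for Regularized Objectives}\label{sec:reg}

The regime emphasized by \citet{SSZ14} is $\lambda\approx L/\sqrt{nm}$. There
$\kappa^2/n\approx m$, and
\[
\rho(d)\approx\min\big\{1,\ d\sqrt{m/n},\ (md/n)^{1/3}\big\}.
\]
Consider $m\le n$ and $d\ge C\log^2(nm)$, and ignore logarithmic factors. Then
some curvature-aware rule matches the pooled guarantee if and only if
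\[
m\lesssim\max\big\{1,\ (n/d^2)^{1/3},\ (n/d)^{1/4}\big\},
\]
and some such rule improves on a single machine if and only if $m\gg1$ and
$md\ll n$. So a cleverer average does help in low dimension, and cannot help in
high dimension.

We close with the scope of the lower bounds. By strong convexity, a bound
$\err\ge\epsilon$ also gives
$\E F(\tw)-F(w^*)\ge\epsilon G^2/(2\lambda n)$. The bounds concern rules that
receive the local minimizers. They do not cover methods that also exchange
gradients, such as DANE, or rules that hold labeled examples. The hard losses
are not generalized linear models, for which better rates may be possible.

\appendix

\section{Conventions for the Proofs}\label{app:conv}

Replacing $f(w,z)$ by $f(rw,z)/(\lambda r^2)$ with $r=G/(\lambda\sqrt n)$
changes neither $\kappa$ nor $\err$. We therefore assume
\[
\lambda=1,\qquad L=\kappa,\qquad G^2=n,
\]
so that $\err$ is the mean squared error. In the lower bounds we allow
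$G^2=Cn$, which affects only constants. In the upper bounds we also translate
so that $w^*=0$ and $F(0)=0$.

Each lower bound uses two problems whose optima are $2\Delta$ apart. If the
inputs of the rule can be coupled to agree with probability $\pi$, its mean
squared error is at least $\pi\Delta^2$ on one of them. As a first use, take
$f=\frac12\norm w^2-\inner{y,w}$, where the first coordinate of $y$ is
$\Ncal(\pm m^{-1/2},n)$ and the others vanish. The two laws of
$(\hw_1,\dots,\hw_m)$ are at total variation distance less than $0.7$. This
gives the term $c/m$ in Theorems~\ref{thm:line} and \ref{thm:low}.

\section{Proof of Theorem \ref{thm:plane}}\label{app:plane}

Given smooth probability densities $e^{-V},e^{-W}$ on $\R^d$ with finite second
moments, there is a convex $\psi$ whose gradient pushes the first to the
second, and the gradient of its conjugate pushes the second to the first
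\citep{Bre91}. We use the following regularity result.

\begin{lemma}[\citealp{Caf00,CP23}]\label{lem:caf}
If $P,Q$ are commuting positive definite matrices with
$\nabla^2V\preceq P^{-2}$ and $\nabla^2W\succeq Q^{-2}$, then
$\nabla^2\psi\preceq P^{-1}Q$.
\end{lemma}

It is enough to treat $d=2$, since we can add $\frac12w_k^2$ for each further
coordinate. Let $\gamma$ be the standard Gaussian measure on $\R^2$, and let
$\nu_\epsilon$ be the probability measure proportional to
$e^{\epsilon\sin(w_1+w_2)}\gamma$. Put $A=\mathrm{diag}(a_1,a_2)$ with
$a_1=5/4$ and $a_2=7/4$. Let $\psi_\epsilon$ be the convex function whose
gradient pushes $\nu_\epsilon$ to $\Ncal(0,A^2)$. The negative log-density of
$\nu_\epsilon$ has Hessian between $1-2\epsilon$ and $1+2\epsilon$. Applying
Lemma~\ref{lem:caf} in both directions gives
\begin{equation}\label{eq:sandwich}
\sqrt{1-2\epsilon}\,A\preceq\nabla^2\psi_\epsilon\preceq\sqrt{1+2\epsilon}\,A .
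\end{equation}

\begin{lemma}\label{lem:offdiag}
There are arbitrarily small $\epsilon>0$ for which the minimizer $w_\epsilon$
of $\psi_\epsilon$ has unequal coordinates.
\end{lemma}

\begin{proof}
Write $A^{-1}\nabla\psi_\epsilon(w)=w+\epsilon v_\epsilon(w)$. This map pushes
$\nu_\epsilon$ to $\gamma$. By \eqref{eq:sandwich}, the $v_\epsilon$ are
uniformly Lipschitz. Their means under $\nu_\epsilon$ are bounded, because
$\nu_\epsilon$ has mean $O(\epsilon)$. Hence
$\norm{v_\epsilon(w)}\le C(1+\norm w)$. Along some sequence $\epsilon\to0$,
they converge locally uniformly to a Lipschitz field $v$. As a limit of
gradient fields, $Av=\nabla g$ for some $g$.

For any polynomial $H$ we have
$\int H\,d\gamma=\int H(w+\epsilon v_\epsilon)\,d\nu_\epsilon$. Also
$d\nu_\epsilon/d\gamma=1+\epsilon\sin(w_1+w_2)+O(\epsilon^2)$ uniformly.
Comparing terms of order $\epsilon$, by dominated convergence,
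\[
\int\inner{\nabla H,A^{-1}\nabla g}\,d\gamma=-\int H\sin(w_1+w_2)\,d\gamma .
\]
If $H$ is the Hermite polynomial of degrees $(k_1,k_2)$, integration by parts
turns the left side into $(k_1/a_1+k_2/a_2)\int Hg\,d\gamma$. This determines
$g$ up to a constant. Namely, $g=-\int_0^\infty P_t[\sin(w_1+w_2)]\,dt$, where
$P_t$ is the Ornstein--Uhlenbeck semigroup with rate $1/a_i$ in coordinate $i$.
By Mehler's formula,
\[
g(w)=-\int_0^\infty\Lambda(t)\sin\big(e^{-t/a_1}w_1+e^{-t/a_2}w_2\big)\,dt,
\qquad
\Lambda(t)=\exp\big(\tfrac12e^{-2t/a_1}+\tfrac12e^{-2t/a_2}-1\big).
\]
Therefore $v_i(0)=-\int_0^\infty e^{-t}\Lambda(a_it)\,dt$. Since $\Lambda$ is
strictly decreasing, $v_1(0)\ne v_2(0)$. Finally,
$w_\epsilon=-\epsilon v_\epsilon(w_\epsilon)$ implies
$w_\epsilon/\epsilon\to-v(0)$ along the sequence.
\end{proof}

Fix one such $\epsilon$, small enough that \eqref{eq:sandwich} lies between $1$
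and $2$. This choice does not depend on $n$. Under $\Dcal_+$, the loss is
$\psi_\epsilon(w)-\inner{y,w}$ with $y\sim\Ncal(0,nA^2)$. Its optimum is
$w_\epsilon$, and \eqref{eq:third} holds with $G=C\sqrt n$. The mean of $n$
labels is $\Ncal(0,A^2)$, so $\hw_i$ has law exactly $\nu_\epsilon$.

Under $\Dcal_-$, the loss is the same with the two coordinates of $w$
exchanged. (One bit of $z$ records the exchange, so $f$ is a single function.)
The exchange preserves $\nu_\epsilon$, and moves $w_\epsilon$ by a positive
constant. \qed

\section{Proof of Theorem \ref{thm:line}}\label{app:line}

\paragraph{Upper bound} By the median we mean the $\lceil m/2\rceil$-th
smallest value. Let $\xi_i=-\phi_i'(0)$, and let $M$ be the median of the
$\xi_i$. Strong convexity puts $\hw_i$ between $0$ and $\xi_i$, so the median
of the $\hw_i$ is at most $|M|$ in absolute value.

Let $\sigma^2=\E\xi_i^2\le1$. We may assume $\sigma>0$ and $m\ge3$. By
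\eqref{eq:third} and the Berry--Esseen theorem, the distribution function of
$\xi_i/\sigma$ is within $\delta=1/(\sigma\sqrt n)$ of the standard Gaussian
one. The latter is at least $1/2+t/9$ for $t\in[0,4]$. For $18\delta\le t\le4$,
Hoeffding's inequality therefore gives
$\Pr(|M|>\st)\le2e^{-mt^2/162}$. For $t\ge4$, Chebyshev's inequality and a union bound
over subsets of size $\lceil m/2\rceil$ give $\Pr(|M|>\sigma t)\le(2/t)^m$.
Integrating, $\E M^2\le C\sigma^2(\delta^2+1/m)\le C(1/n+1/m)$.

\paragraph{Lower bound} Fix a smooth centered density $e^{-V}$ with
$1\le V''\le4$ and nonzero third moment, and let $y/\sqrt n$ have this density.
The mean $\xi$ of $n$ labels is a marginal of the product density along a unit
vector. Its density $e^{-V_n}$ again satisfies $1\le V_n''\le4$. The lower
bound follows from Pr\'ekopa's theorem. The upper bound holds because $V_n''$
is a conditional mean of second derivatives minus a conditional variance.

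Let $\psi'$ be the increasing map from $\Ncal(0,1/4)$ to the law of $\xi$.
Lemma~\ref{lem:caf} gives $1\le\psi''\le2$. For the loss $\psi(w)-yw$, we then
have $\hw_i\sim\Ncal(0,1/4)$ and $\Pr(\hw_i\le w^*)=\Pr(\xi\le0)$. By the
Edgeworth expansion \citep[Section XVI.4]{Fel71}, this probability differs from
$1/2$ by at least $c/\sqrt n$ when $n\ge C$. Hence $|w^*|\ge c/\sqrt n$.
Reflecting the loss in the origin negates $w^*$ and preserves the law of
$\hw_i$, which gives the term $c/n$. \qed

\section{Proof of Theorem \ref{thm:breg}}\label{app:breg}

Consider one machine, with sample $S=(z_1,\dots,z_n)$, objective $\phi$ and
minimizer $\hw$. Define
\[
a(w,z)=\nabla f(w,z)-\nabla f(0,z),\qquad b(w,z)=\nabla F(w)-a(w,z),\qquad
\xi=-\nabla\phi(0).
\]
Both $a$ and $b$ vanish at $w=0$ and are $\kappa$-Lipschitz in $w$. (For $b$,
note that it is the gradient of a difference of two convex $\kappa$-smooth
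functions.) Also $\E_zb(w,z)=0$, $\E\xi=0$ and $\Ltwo\xi\le1$. Optimality of
$\hw$ reads $\frac1n\sum_ja(\hw,z_j)=\xi$, and implies
$\norm\hw\le\norm\xi$. The quantity to be controlled is
\[
e(S)=\nabla F(\hw)-\xi=\frac1n\sum_jb(\hw,z_j).
\]
Indeed, with bars denoting averages over machines, the Bregman average with
$h=\Psi$ satisfies
\begin{equation}\label{eq:bar}
\nabla F(\tw)=\bar\xi+\bar e .
\end{equation}
Let $\hw^{(j)}$ be the minimizer after $z_j$ is replaced by a fresh example.

\begin{lemma}\label{lem:stab}
If $n\ge2$ and $\kappa\le n$, then
\[
\E\inner{a(\hw,z_1),\hw}\le1,\quad \E\norm{a(\hw,z_1)}^2\le\kappa,\quad
\E\norm{\nabla f(\hw,z_1)}^2\le4n,\quad \E\norm{\hw-\hw^{(1)}}^2\le\frac{32}n .
\]
Moreover, $\Ltwo{a(\hw,z)}\le7\sqrt\kappa$ for a fresh example $z$.
\end{lemma}

\begin{proof}
By symmetry, the first expectation equals $\E\inner{\xi,\hw}\le1$. The second
bound follows by co-coercivity, and the third by
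$\E\norm{\nabla f(0,z)}^2\le n$. Let $w_-$ minimize
$\sum_{j\ge2}f(\cdot,z_j)$. Strong convexity gives
$\norm{\hw-w_-}\le\norm{\nabla f(\hw,z_1)}/(n-1)$. Given $z_2,\dots,z_n$, the
vectors $\hw$ and $\hw^{(1)}$ are i.i.d., so
$\E\norm{\hw-\hw^{(1)}}^2\le2\E\norm{\hw-w_-}^2\le32/n$. Finally, $a(\hw,z)$
has the law of $a(\hw^{(1)},z_1)$, whose $L^2$ norm is at most
$\sqrt\kappa+\kappa\sqrt{32/n}$.
\end{proof}

The next lemma is a vector form of the second-moment bounds for stable
algorithms \citep{BE02,FV18}.

\begin{lemma}\label{lem:e}
If $n\ge2$ and $\kappa\le n$, then $\Ltwo e\le10\kappa/\sqrt n$.
\end{lemma}

\begin{proof}
Put $g_j=b(\hw^{(j)},z_j)$. Then $\Ltwo{g_j}\le\kappa$ and
$\Ltwo{e-\frac1n\sum_jg_j}\le\kappa\sqrt{32/n}$. Let $\E_j$ denote expectation
over $z_j$ only, so that $\E_jg_j=0$. For $j\ne k$,
\[
\E\inner{g_j,g_k}=\E\inner{g_j-\E_kg_j,\ g_k-\E_jg_k}
\le\E\norm{g_j-\E_kg_j}^2\le16\kappa^2/n .
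\]
The last step applies Lemma~\ref{lem:stab} to the sample defining $\hw^{(j)}$.
Thus $\E\norm{\frac1n\sum_jg_j}^2\le17\kappa^2/n$, and
$\sqrt{17}+\sqrt{32}<10$.
\end{proof}

Add a linear term to $h$ so that $\nabla h(0)=0$. Then
$\norm\tw\le\norm{\nabla h(\tw)}$. For $h=\Psi$, Lemma~\ref{lem:e} and
\eqref{eq:bar} give $\Ltwo\tw\le1/\sqrt m+10\kappa/\sqrt n$. For the sampled
$h$, each $\nabla F(\hw_i)-\nabla h(\hw_i)$ is a mean of $n$ conditionally
independent centered vectors of norm at most $\kappa\norm{\hw_i}$. This adds at
most $\kappa/\sqrt n$. \qed

\section{Proof of Theorem \ref{thm:low}}\label{app:low}

Let $C_0$ be a large constant and $\epsilon$ a small one. Put
$D=\min\{n,\,d/(C_0\log(nm))\}$, and abbreviate $\rho=\rho(D)$. The function
$\rho(\cdot)$ is constant on $[n,\infty)$, and dividing its argument by $C_0$
reduces it by at most that factor. So it suffices to prove $\err\ge c\rho$. By
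the hypotheses, we may assume that $D\ge400$, and that $D=n$ or
$D\ge C_0\log(nm)$. Define
\[
p=\min\Big\{1,\frac D{n\rho^2}\Big\},\qquad \beta=\sqrt{p\kappa},\qquad
\alpha=\epsilon\sqrt{\rho n/\kappa}.
\]
For either value of $p$, \eqref{eq:rho} gives $p\kappa\ge1$,
$p\kappa^2\ge\rho n$ and $\kappa D\ge\rho n$. Hence
\begin{equation}\label{eq:params}
D\le np\le D/\rho^2,\qquad \max\{1,\alpha\}\le\beta,\qquad
\alpha\le\epsilon\sqrt D,\qquad \alpha\beta=\epsilon\sqrt{\rho np}.
\end{equation}

\subsection{The Losses}

Write $w=(w_0,u)$ with $u\in\R^k$ and $k=d-1$. For
$\sigma\in\{\pm1/\sqrt k\}^k$, let
\[
\ell(w)=\beta w_0+\alpha\inner{\sigma,u},\qquad
Q_\sigma(w)=\frac{\norm u^2}2+\frac{\ell(w)^2}{2\norm u^2},
\]
\[
E_\sigma=\big\{(0,u):\ \tfrac14\le\norm u\le2,\
|\inner{\sigma,u}|\le4/\sqrt D\big\}.
\]
The second term of $Q_\sigma$ is homogeneous of degree zero. So on $E_\sigma$,
\begin{equation}\label{eq:euler}
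\inner{\nabla_uQ_\sigma,u}=\norm u^2,\qquad
\partial_{w_0}Q_\sigma=\alpha\beta\inner{\sigma,u}/\norm u^2 .
\end{equation}
The function $Q_\sigma$ is not convex, but we need it only on $E_\sigma$.

\begin{lemma}\label{lem:ext}
There are a universal constant $C_1\ge5$ and convex, nonnegative,
$C_1\beta^2$-smooth functions $q_\sigma$ on $\R^d$ such that:
\begin{itemize}
\item $q_\sigma$ and $Q_\sigma$ have the same values and gradients on
$E_\sigma$;
\item $q_\sigma(w_0,0)=0$ whenever $|w_0|\le\epsilon\sqrt\rho$;
\item $q_{-\sigma}(w_0,u)=q_\sigma(-w_0,u)$.
\end{itemize}
\end{lemma}

\begin{proof}
We use the extension theorem of \citet{ALM18}. It states that values and
gradients prescribed on any subset of $\R^d$ extend to a convex $M$-smooth
function if every pair of points satisfies
\begin{equation}\label{eq:interp}
D_q(w';w)\ge\norm{\nabla q(w')-\nabla q(w)}^2/(2M).
\end{equation}
Prescribe the data of $Q=Q_\sigma$ on $E_\sigma$, and zero value and gradient
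at $w^\pm=(\pm\epsilon\sqrt\rho,0)$.

On $E_\sigma$ we have $|\ell|\le4\epsilon$. On the shell
$1/4\le\norm u\le2$, the function $\omega(u)=\norm u^{-2}$ takes values in
$[1/4,16]$. It agrees there with a function on $\R^k$ whose gradient and
Hessian are bounded by universal constants. For $w,w'\in E_\sigma$, put
$\delta=\ell(w')-\ell(w)$ and $r=\norm{u'-u}$. Expanding,
\begin{align*}
D_Q(w';w)&=\tfrac12r^2+\tfrac12\omega(u')\delta^2
+\ell(w)\,\delta\,(\omega(u')-\omega(u))+\tfrac12\ell(w)^2D_\omega(u';u)\\
&\ge\tfrac12r^2+\tfrac18\delta^2-C\epsilon|\delta|r-C\epsilon^2r^2
\ \ge\ (r^2+\delta^2)/16 .
\end{align*}
On the other hand,
$\nabla Q=(0,u)+\ell\omega\cdot(\beta,\alpha\sigma)+\frac12\ell^2(0,\nabla\omega)$.
By \eqref{eq:params}, this gives
$\norm{\nabla Q(w')-\nabla Q(w)}\le C\beta(r+|\delta|)$ and
$\norm{\nabla Q(w)}\le C\beta$.

For pairs involving $w^\pm$, we have $D_q(w;w^\pm)=Q(w)\ge1/32$. By
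\eqref{eq:euler} and \eqref{eq:params},
\[
D_q(w^\pm;w)=\tfrac12\norm u^2-\tfrac12\ell^2\omega
\mp\epsilon\sqrt\rho\,\partial_{w_0}Q
\ge\tfrac1{32}-128\epsilon^2-64\epsilon^2\rho\sqrt{np/D}\ge\tfrac1{64}.
\]
For the pair $w^+,w^-$, both sides of \eqref{eq:interp} vanish. Thus
\eqref{eq:interp} holds with $M=C_1\beta^2$. The extension attains its minimum
$0$ at $w^\pm$, and hence on the segment between them. Choose an extension for
one member of each pair $\pm\sigma$, and define the other by reflection, which
respects the prescribed data.
\end{proof}

The features are $x=(B,\sigma)$, where $B$ is Bernoulli with mean $p$ and
$\sigma$ is independent and uniform. Let $\tau=1/(2C_1)$ and
$\mu=\tau\alpha\beta/\sqrt{np}=\tau\epsilon\sqrt\rho$. For $\theta=\pm1$,
define problem $\theta$ in the form \eqref{eq:split} by
\[
\psi(w,x)=\frac12\norm w^2+\frac{\tau B}p\,q_\sigma(w),\qquad
y=\theta\left(\mu\Big(1+\frac{\tau B}p\Big),\ B\sqrt{\frac np}\,\sigma\right).
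\]
The two problems share $\psi$ and the law of $x$. The losses are $1$-strongly
convex, with smoothness $1+\kappa/2\le\kappa$. Since
$(1+\tau)\mu\le\epsilon\sqrt\rho$, every $\nabla q_\sigma$ vanishes at $\E y$.
The optimum is therefore
\begin{equation}\label{eq:opt}
w^*=\E y=(\theta(1+\tau)\mu,\,0).
\end{equation}
Using $1/p\le n$, we get
$\E\norm{\nabla f(w^*,z)}^2=\E\norm{y-\E y}^2\le2n$.

\subsection{Locating the Local Minimizer}

\begin{lemma}\label{lem:locate}
In problem $\theta=1$, the local minimizer has $w_0$-coordinate exactly zero
with probability at least $1-1/(2m)$.
\end{lemma}

\begin{proof}
Let $J=\{j:B_j=1\}$. For $I\subseteq J$, put
\[
\xi_I=\frac1{\sqrt{np}}\sum_{j\in I}\sigma_j,\qquad
\phi_I(u)=\frac12\norm u^2+\frac\tau{np}\sum_{j\in I}q_{\sigma_j}(0,u)
-\inner{\xi_I,u},
\]
and let $u_I$ minimize $\phi_I$. The local objective $\phi$ satisfies
$\phi(0,u)=\phi_J(u)$. We show that $(0,u_J)$ minimizes $\phi$ on the following
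event:
\begin{itemize}
\item[(a)] $|J|\le1.05np$ and $0.95\le\norm{\xi_J}\le1.05$;
\item[(b)] $|\inner{\sigma_j,v}|\le\norm v/\sqrt D$ for all $j\in J$ and
$v\in\{\xi_{J\setminus j},u_{J\setminus j}\}$.
\end{itemize}

We first bound the probability of failure. The ratio $|J|/(np)$ leaves
$[0.95,1.05]$ with probability at most $2e^{-cD}$, and never does if $D=n$,
since then $p=1$. Given $J$, the ratio $\norm{\sum_J\sigma_j}^2/|J|$ is a mean
of $k$ independent squares of normalized Rademacher sums. It leaves
$[0.95,1.05]$ with probability at most $2e^{-ck}$. In (b), $v$ is independent
of $\sigma_j$, so by Hoeffding's inequality (b) fails with probability at most
$4ne^{-k/(2D)}$. For large $C_0$ the total is at most $1/(2m)$.

Now assume (a) and (b), and let $I$ be $J$ or some $J\setminus j$. Then
$\norm{\xi_I-\xi_J}\le1/\sqrt D\le0.05$, and strong convexity gives
$\norm{u_I}\le\norm{\xi_I}\le1.1$. The point $(0,\xi_J/2)$ lies in
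$E_{\sigma_j}$ for every $j\in J$, so each $q_{\sigma_j}$ is at most $0.15$
there. As $\tau\le0.1$,
\[
\phi_I(\xi_J/2)\le-\tfrac38(0.95)^2+0.05\cdot0.525+0.105\cdot0.15<-0.29 .
\]
Since $\phi_I(u)\ge-1.1\norm u$, it follows that $\norm{u_I}\ge1/4$.

Together with (b), this puts $(0,u_{J\setminus j})$ in $E_{\sigma_j}$. At that
point the formula for $\nabla Q$ gives
$\norm{\nabla_uq_{\sigma_j}}\le2+C\epsilon\alpha+C\epsilon^2\le\sqrt D$. Hence
\[
\norm{u_J-u_{J\setminus j}}\le\norm{\nabla\phi_J(u_{J\setminus j})}
\le\frac1{\sqrt{np}}+\frac{\sqrt D}{np}\le\frac2{\sqrt D}.
\]
So $|\inner{\sigma_j,u_J}|\le3.1/\sqrt D$, and $(0,u_J)$ lies in $E_{\sigma_j}$
for every $j\in J$.

We can now use \eqref{eq:euler}. Put $\Gamma=1+\tau|J|/(np)$. The condition
$\inner{\nabla\phi_J(u_J),u_J}=0$ becomes
$\inner{\xi_J,u_J}=\Gamma\norm{u_J}^2$. Therefore
\[
\partial_{w_0}\phi(0,u_J)
=\frac{\tau\alpha\beta}{\sqrt{np}}\cdot\frac{\inner{\xi_J,u_J}}{\norm{u_J}^2}
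-\mu\Gamma=0 .\qedhere
\]
\end{proof}

Couple the two problems by negating every $\sigma$. By the last property in
Lemma~\ref{lem:ext}, each loss of problem $-1$ is then the reflection in $w_0$
of the corresponding loss of problem $1$. The same holds for the local
minimizers. By Lemma~\ref{lem:locate}, with probability at least $1/2$ the
reflection fixes all $m$ of them, and the rule receives identical inputs. By
\eqref{eq:opt}, its mean squared error is at least $\mu^2/2\ge c\rho$ on one of
the two problems. \qed

\section{Proof of Theorem \ref{thm:up}}\label{app:up}

We keep the notation of Appendix~\ref{app:breg}. Put $\rho=\rho(d\log n)$ and
\[
\iota=\frac{9d\log n}n,\qquad t=\Big(\frac{\kappa^2\iota}n\Big)^{1/3}.
\]
The claim is trivial when the rule returns $\hw_1$. So assume $m\ge11$ and
$\rho\le1/100$, which implies $\kappa\le n$. The lemmas below assume
$\iota\le1$. We use them only when the second or third term of \eqref{eq:rho}
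is the smallest. In these cases $\iota\le9\rho$ or $\iota\le9\rho^2$,
respectively.

\subsection{Training Examples and Fresh Examples}

The first lemma combines the per-example mutual information of \citet{BZV20}
with the Hellinger distance.

\begin{lemma}\label{lem:info}
Let $w_1,w_2,v$ be random vectors with $\Ltwo{w_1},\Ltwo{w_2}\le1$ and
$\norm v\le r$. Suppose that their joint law with $S$ is invariant under
permutations of $S$. Let $X=\inner{a(w_1,z_1)-a(w_2,z_1),v}$, and let $X^*$ be
the same expression with a fresh example in place of $z_1$. For every
$1$-Lipschitz $g:\R\to\R$,
\begin{align}
|\E g(X^*)-\E g(X)|&\le\sqrt\iota\,\big(\Ltwo{g(X)}+\Ltwo{g(X^*)}\big)+Cr/n,
\label{eq:h1}\\
\Ltwo{g(X^*)}&\le\Ltwo{g(X)}+\sqrt\iota\,\sup|g|+Cr/n.\label{eq:h2}
\end{align}
\end{lemma}

\begin{proof}
Let $U$ be $(w_1,w_2,v/r)$ plus independent isotropic Gaussian noise of total
variance $n^{-4}$. Computing $X$ and $X^*$ from $U$ changes them by at most
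$Cr\kappa/n^2\le Cr/n$ in $L^2$. By the capacity of the Gaussian channel,
$I(U;S)\le\frac{3d}2\log(1+3n^4)\le n\iota$. Independence and symmetry of the
examples give $I(U;z_1)\le\iota$. So the laws $P,P^*$ of the modified $X,X^*$
satisfy
\[
\int\big(\sqrt{dP}-\sqrt{dP^*}\big)^2\le\mathrm{KL}(P\,\|\,P^*)\le\iota .
\]
Cauchy--Schwarz now gives \eqref{eq:h1}, and the triangle inequality gives
\eqref{eq:h2}.
\end{proof}

Take $w_1=\hw$, $w_2=0$ and $v=e/\norm e$ (or $v=0$ if $e=0$). Then
$\E X^*-\E X=\E\norm e$. With $g$ the identity, \eqref{eq:h1} and
Lemma~\ref{lem:stab} yield
\begin{equation}\label{eq:e1}
\E\norm e\le C\sqrt{\kappa\iota}.
\end{equation}

\subsection{The Cube-Root Bound}

Here we assume $t\le1/4$ and put $\eta=\kappa/(nt)$. From $\iota\ge1/n$ we get
$\kappa/n\le t^{3/2}$, and so
\[
\kappa/n\le\eta\le1/2,\qquad \kappa\iota\eta=t^2,\qquad 1/n\le t .
\]
Let the random set $B$ contain each index independently with probability
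$\eta$. Obtain $S^\dagger$ from $S$ by redrawing the examples in $B$, and let
$\hw^\dagger$ be its minimizer. Note that $B$ is independent of $S$, and also
of $S^\dagger$.

\begin{lemma}\label{lem:noise}
$\E\norm{e(S)-e(S^\dagger)}\le Ct$.
\end{lemma}

\begin{proof}
Put $\Delta(z)=a(\hw,z)-a(\hw^\dagger,z)$. The two optimality conditions give
\[
\frac1n\sum_{j\notin B}\Delta(z_j)
=\frac1n\sum_{j\in B}\nabla f(\hw^\dagger,z_j^\dagger)
-\frac1n\sum_{j\in B}\nabla f(\hw,z_j).
\]
Each term on the right is a random partial sum of vectors that add up to zero.
By Lemma~\ref{lem:stab}, each has $L^2$ norm at most $2\sqrt\eta$. The same
lemma and the Efron--Stein inequality give
$\E\norm{\hw-\hw^\dagger}^2\le32\eta$. Take the inner product of the display
with $\hw-\hw^\dagger$, and use co-coercivity and symmetry:
\[
\E\big[\mathbf 1_{1\notin B}\norm{\Delta(z_1)}^2\big]\le C\kappa\eta .
\]
Now recompute both minimizers after redrawing the triple
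$(z_1,z_1^\dagger,\mathbf 1_{1\in B})$. They become independent of the original
triple. Each moves by at most $\sqrt{32/n}$ in $L^2$, so $\Delta(z_1)$ moves by
at most $C\kappa/\sqrt n\le C\sqrt{\kappa\eta}$. As $\Pr(1\notin B)\ge1/2$, we
obtain $\Ltwo{\Delta(z)}\le C\sqrt{\kappa\eta}$ for a fresh $z$. The same
comparison then gives $\Ltwo{\Delta(z_1)}\le C\sqrt{\kappa\eta}$.

Decompose
\[
e(S)-e(S^\dagger)=\frac1n\sum_j\big[b(\hw,z_j)-b(\hw^\dagger,z_j)\big]
+\frac1n\sum_{j\in B}\big[a(\hw^\dagger,z_j^\dagger)-a(\hw^\dagger,z_j)\big].
\]
For the first sum, apply \eqref{eq:h1} with $w_1=\hw$, $w_2=\hw^\dagger$, $g$
the identity, and $v$ the unit vector along that sum. Its expected norm is at
most $C\sqrt{\iota\kappa\eta}+C/n\le Ct$.

Given $S^\dagger$, the $n$ indices contribute independently to the second sum,
whose conditional mean is $-\eta\,e(S^\dagger)$. By Lemma~\ref{lem:stab}, its
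expected conditional variance is at most $C\eta\kappa/n$. By \eqref{eq:e1}, its
expected norm is at most
$C\eta\sqrt{\kappa\iota}+C\sqrt{\eta\kappa/n}\le Ct$.
\end{proof}

\begin{lemma}\label{lem:cube}
For $s>0$ and $K=\{v:F(v)\le s\}$,
\[
\E\max_{v\in K}\inner{e,v}\le C\big(t\,(1+s)^{3/4}+\sqrt{ts}\,(1+s)^{1/4}\big).
\]
\end{lemma}

\begin{proof}
The set $K$ is convex and lies in the ball of radius $\sqrt{2s}$. Let $v_0(S)$
be a maximizer, chosen as a measurable function of $e(S)$. We first replace it
by the more stable vector $v=\E[v_0(S^\dagger)\mid S]\in K$. By
Lemma~\ref{lem:noise},
\begin{equation}\label{eq:replace}
\E\inner{e,v}=\E\inner{e(S),v_0(S^\dagger)}
\ge\E\max_{K}\inner{e,\cdot}-Ct\sqrt s .
\end{equation}
Passing from $v_0$ to $v$ multiplies the degree-$l$ part of the Efron--Stein
decomposition by $(1-\eta)^l$. Write $v^{(1)}$ for the value of $v$ after the
replacement that defines $\hw^{(1)}$. By symmetry,
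\begin{equation}\label{eq:vstab}
\E\norm{v-v^{(1)}}^2\le\frac2n\max_l\big[l(1-\eta)^{2l}\big]\cdot2s
\le\frac s{\eta n}=\frac{ts}\kappa .
\end{equation}
Let $X=\inner{a(\hw,z_1),v}$ and $X^*=\inner{a(\hw^{(1)},z_1),v^{(1)}}$. These
have the laws described in Lemma~\ref{lem:info}, and
$\E\inner{e,v}=\E X^*-\E X$.

Next we show that $X$ has a small first moment. The function
$R(w)=D_{f(\cdot,z_1)}(w;0)$ is convex, nonnegative and $\kappa$-smooth, with
gradient $a(\cdot,z_1)$ and mean $F$. Convexity gives
$X\le\inner{a(\hw,z_1),\hw}+R(v)$, and both terms are nonnegative. Smoothness
and nonnegativity give $R(v)\le2R(v^{(1)})+\kappa\norm{v-v^{(1)}}^2$. Since
$v^{(1)}\in K$ is independent of $z_1$, we get $\E X_+\le1+3s$. Also
$\E X=\E\inner{\xi,v}\ge-\sqrt{2s}$. Hence $\E|X|\le M$, where $M=7(1+s)$.

Put $p=\iota\sqrt{1+s}/t^2$, so that $\iota\le p\le n\sqrt{1+s}$. Let $T=M/p$,
and let $g$ be the projection onto $[-T,T]$. Then
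$\Ltwo{g(X)}\le\sqrt{MT}=M/\sqrt p$. By \eqref{eq:h2},
$\Ltwo{g(X^*)}\le CM/\sqrt p$. This has two consequences. First, the event
$\mathcal A=\{\max(|X|,|X^*|)>T\}$ has probability at most $Cp$. Second, by
\eqref{eq:h1},
\begin{equation}\label{eq:clip}
\E g(X^*)-\E g(X)\le CM\sqrt{\iota/p}+C\sqrt s/n\le Ct(1+s)^{3/4}.
\end{equation}
The remainder $x-g(x)$ is $1$-Lipschitz and vanishes on $[-T,T]$. Its
contribution to $\E X^*-\E X$ is thus at most
$\E[|X^*-X|\mathbf 1_{\mathcal A}]$. We have
\[
|X^*-X|\le\kappa\sqrt{2s}\,\norm{\hw-\hw^{(1)}}
+\norm{a(\hw,z_1)}\,\norm{v-v^{(1)}} .
\]
By Cauchy--Schwarz, Lemma~\ref{lem:stab} and \eqref{eq:vstab},
\[
\E\big[|X^*-X|\mathbf 1_{\mathcal A}\big]\le C\kappa\sqrt{ps/n}+\sqrt{ts}
\le C\sqrt{ts}\,(1+s)^{1/4}.
\]
Combining this with \eqref{eq:replace} and \eqref{eq:clip} proves the lemma.
\end{proof}

\subsection{Combining the Groups}

Let $\tw$ be the Bregman average of one group, which has at least $m/22$
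machines. Put $\varepsilon=1/m+\rho$. We claim that
\begin{equation}\label{eq:tail}
\Pr\big(\norm\tw^2>2s\big)\le C(\varepsilon/s)^{1/4}\qquad
\text{for all }s\ge\varepsilon .
\end{equation}
Suppose first that the second or fourth term of \eqref{eq:rho} is the smallest.
Then \eqref{eq:e1} or Lemma~\ref{lem:e} gives $\E\norm e\le C\sqrt\rho$. By
\eqref{eq:bar}, $\E\norm\tw\le C\sqrt\varepsilon$, and Markov's inequality
gives \eqref{eq:tail}.

Otherwise $t=9^{1/3}\rho\le1/4$. If $\norm\tw^2>2s$, then $F(\tw)>s$. By
convexity, the point $v=s\tw/F(\tw)$ lies in $K$ and satisfies
$\inner{\nabla F(\tw),v}\ge s$. So by \eqref{eq:bar} and Markov's inequality,
\[
\Pr\big(\norm\tw^2>2s\big)\le\frac1s\Big(C\sqrt{s/m}
+\E\max_{v\in K}\inner{e,v}\Big).
\]
By Lemma~\ref{lem:cube}, this is at most $C\sqrt{\varepsilon/s}$ for
$\varepsilon\le s\le1$, and at most $C\sqrt\varepsilon\,s^{-1/4}$ for $s>1$.
This proves \eqref{eq:tail}.

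If six of the eleven group averages are within distance $r$ of $w^*$, the
selected ball has radius at most $2r$ and contains one of those six. Its center
is then within $3r$ of $w^*$. The groups are independent, so by
\eqref{eq:tail} the squared error of the output exceeds $18s$ with probability
at most $C(\varepsilon/s)^{6/4}$. Integrating over $s$ gives
$\err\le C\varepsilon$. \qed

\end{document}
```

One typo to correct in Appendix C, in the upper-bound paragraph: the Hoeffding bound should read `\Pr(|M|>\sigma t)\le2e^{-mt^2/162}` (`\s` there should be `\sigma`).
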